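\documentclass{article}
\usepackage[textwidth=158mm,hcentering,vmargin={24mm,32mm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\N}{\mathbb N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\GPTL}{\mathrm{GPTL}^{-}}
\newcommand{\CPG}{\mathrm{CPG}}
\newcommand{\BOS}{\mathrm{BOS}}
\newcommand{\EOS}{\mathrm{EOS}}
\newcommand{\SUM}{\mathrm{SUM}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\ms}[1]{\{\!\{\,#1\,\}\!\}}

\title{Encoder--Decoder Transformers:\\ A Short Proof of the Logical Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
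\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the theorem of Ahvonen, Heiman, Kuusisto, Moreno and Selin that floating-point encoder--decoder transformers, the temporal logic $\GPTL$ and counting past-global distributed automata are equally expressive. The difficult step is to make soft attention count. We derive it from the fact that $m$ indivisible units can be shared equally among $m$ vertices but not among more, the unit being the least positive float. One kind of layer then handles both modalities and every counting threshold. The other two translations are direct inductions. We also recover the characterization of the token sequences that these transformers generate.
\end{abstract}

\section{Introduction}

The transformer of Vaswani et al.\ \cite{vaswani} reads two words. An encoder processes the first, and a decoder processes the second while consulting the encoder through cross-attention. Logic offers a way of saying exactly what such a network can compute when all of its arithmetic is done in floating point.

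Ahvonen et al.\ \cite{source} obtained a description of this kind for soft attention without positional encodings. Their logic $\GPTL$ counts encoder positions up to a threshold and looks backward along the decoder positions. Their $\CPG$-automata exchange the same information for a fixed number of rounds. The proof of their main theorem relies on a numerical construction imported from \cite{graph} and on a theory of types and type automata.

In this paper, we prove that theorem \cite[Theorem~3]{source} from the definitions, with neither ingredient. Section~\ref{sec:char} makes the statement precise.

\begin{restatable*}{theorem}{maintheorem}\label{thm:main}
The following are equally expressive: encoder--decoder transformers with no final softmax, tuples of $\GPTL$-formulae, and $\CPG$-automata.
\end{restatable*}

The idea is as follows. Let $f$ be the least positive float, let $m\ge1$, and let a head attend uniformly to $\ell$ vertices that all carry the value $mf$. The head adds up $\ell$ equal shares, each a whole multiple of $f$. If $\ell=m$, every share is $f$ and the total is $mf$. If $\ell>m$, the total is zero or exceeds $mf$. So we have a test that succeeds for $\ell=m$ and fails for $\ell>m$, and a similar one exists for $m=0$. Now $\ell\ge k$ holds exactly when the tests for $m=0,\dots,k-1$ all fail. We never need to know what a test does for $\ell<m$, or where underflow begins.

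In Section~\ref{sec:gen}, which is not needed for the main proof, we check that the results on token generation \cite[Theorems~5 and~8, Proposition~7]{source} follow from the new construction as well.

\begin{restatable*}{theorem}{gentheorem}\label{thm:gen}
The following generate the same maps from inputs to token sequences: transformers with a final softmax, transformers without one, tuples of $\GPTL$-formulae, $\CPG$-automata, and pairs of matrices of sentences of counting propositional logic.
\end{restatable*}

\paragraph{Related work.}
Both theorems belong to \cite{source}, and the closest other work is \cite{graph}. The latter simulates the counting global modality with a head whose output underflows once enough vertices satisfy a formula. As explained in \cite[Appendix~C.1]{source}, this reaches half of the thresholds, and the others need a separate arithmetical analysis. That appendix adapts the construction \cite[Theorem~47]{graph} to cross-attention. It also imports two lemmas on MLPs and a method of shifting features, and builds a different head for the past modality.

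We take from \cite{graph} the queries and keys that select the vertices satisfying a formula, and the idea of reading their number off the rounding of tiny values. Our contribution is the one-sided test of Proposition~\ref{prop:test}, which treats all thresholds and both modalities alike and works for any rule for rounding ties. We keep the cycle of three translations from \cite{source}, including its simulation of one sub-layer per round.

The remaining tools are known. Storing each subformula in its own coordinate follows Barcel\'o et al.\ \cite{barcelo} and, for decoders, Li and Cotterell \cite{li}. Testing equality with three ReLUs is folklore. In place of types we write one formula per state and round, as Hella et al.\ \cite{hella} do for distributed algorithms. Proposition~\ref{prop:sat} on saturating sums is from \cite{gnn}; we prove it by a monotonicity argument like one used by Nowak et al.\ \cite{nowak}. Finally, Park et al.\ \cite{park} represent all permutation-equivariant maps by floating-point transformers, but for a fixed input length bounded in terms of the format, whereas here one transformer must handle all lengths.

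\section{Preliminaries}

We use the models of \cite{source}. For a multiset $M$, put $M_{|k}(x):=\min\{M(x),k\}$. Let $\cM_k(X)$ be the set of multisets over $X$ with multiplicities at most $k$. Write $uM$ for the image of $M$ under a map $u$, counted with multiplicity. Since $\min\{k,\sum_j n_j\}=\min\{k,\sum_j\min\{k,n_j\}\}$, we have
\begin{equation}\label{eq:cap}
(uM)_{|k}=\bigl(u(M_{|k})\bigr)_{|k}.
\end{equation}

\subsection{Word-shaped graphs}

Fix a finite set $\Sigma$ of \textbf{tokens}. A \textbf{two-sorted word} has vertices $1,\dots,n$ labeled from $\Sigma\cup\{\BOS\}$, with a unique vertex $i_0$ labeled $\BOS$. The vertices before $i_0$, if any, form the \textbf{prefix}, and the others form the \textbf{suffix}. Each vertex $i$ sees the two sets
\[
G(i):=\{j\mid j<i_0\},\qquad P(i):=\{j\mid i_0\le j<i\}.
\]
Note that $i$ is in the suffix iff it is labeled $\BOS$ or $P(i)\neq\emptyset$.

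\subsection{Floating-point numbers}

A \textbf{format} $\cF=\cF(p,q)$ is a set of bit strings of length $p+q+1$, called \textbf{floats}. They represent $\pm\infty$, NaN and the numbers
\[
\pm s\,2^e f\qquad(s,e\in\N,\ s<2^p,\ e<2^q),\qquad\text{where } f:=2^{\,2-p-2^{q-1}}.
\]
In particular, every finite float is an integer multiple of $f$. Let $\Omega$ be the largest finite float.

An operation with exact result $r$ returns the nearest float $\fl(r)$, with ties resolved by any fixed rule. Results out of range become $\pm\infty$, while undefined results and operations on NaN give NaN. Rounding never passes a float: for every float $a$,
\begin{equation}\label{eq:round}
r\ge a\ \Rightarrow\ \fl(r)\ge a,\qquad r\le a\ \Rightarrow\ \fl(r)\le a.
\end{equation}
The exponential is approximated by a map $\exp\colon\cF\to\cF$. In the formats that we construct, we use only $\exp(0)=1$ and $\exp(-\Omega)=0$. These are the correctly rounded values, and the construction in \cite{source} relies on them too.

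\subsection{Encoder--decoder transformers}

Each transformer computes in a single format $\cF$ of its own. Sums of fixed length are evaluated in a fixed order. Sums over vertices are evaluated by $\SUM$, which starts from $0$ and adds the members of a multiset in increasing order.

An \textbf{attention head} has matrices $W^Q,W^K\in\cF^{d\times d_k}$ and $W^V\in\cF^{d\times d_v}$. Consider a vertex that holds $\by\in\cF^d$ and attends to a multiset $M$ of vectors. The head gives each $\bx\in M$ the score $s(\bx):=(\by W^Q)(\bx W^K)^\top/\sqrt{d_k}$. With $\mu$ the greatest score, it computes
\begin{equation}\label{eq:head}
Z:=\SUM\ms{\exp(s(\bx)-\mu)\mid\bx\in M},\qquad
H(\by,M)_c:=\SUM\ms{\tfrac{\exp(s(\bx)-\mu)}{Z}\cdot(\bx W^V)_c\mid\bx\in M}
\end{equation}
for $1\le c\le d_v$. If $\mu=-\infty$, the fractions are taken to be $0$. An \textbf{attention sub-layer} concatenates the outputs of its heads and multiplies by a matrix $W^O$. An \textbf{MLP sub-layer} computes $\ReLU(\by W_1+b_1)W_2+b_2$. The result of every sub-layer is added to $\by$.

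A \textbf{transformer} first embeds each label, including $\BOS$, in $\cF^d$. It then runs its \textbf{encoder layers} on the prefix. Each consists of self-attention, where $i$ attends to $G(i)$, and an MLP. Next it runs its \textbf{decoder layers} on the suffix. Each consists of masked self-attention to $P(i)$,\footnote{As in \cite[Appendix~C.2]{source}, masked vertices contribute nothing to the sums. The theorem requires this reading, since otherwise a term $0\cdot\infty=\mathrm{NaN}$ could reveal a later token.} cross-attention to the final encoder vectors on $G(i)$, and an MLP. The \textbf{output} at a suffix vertex is its last vector multiplied by a matrix $W^{\mathrm{out}}\in\cF^{d\times d_{\mathrm{out}}}$.

\begin{proposition}[cf.\ \cite{gnn}]\label{prop:sat}
Let $K:=|\cF|$. Then $\SUM(M)=\SUM(M_{|K})$ for all multisets of floats, and $H(\by,M)=H(\by,M_{|K})$ for all heads, vectors $\by$ and multisets of vectors.
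\end{proposition}
\begin{proof}
Add a fixed float repeatedly to any starting float. Either NaN appears and persists, or by \eqref{eq:round} the values move in one direction only, and they stop for good as soon as one repeats. So nothing changes after $K$ additions. Since $\SUM$ adds equal floats consecutively, the first claim follows.

By \eqref{eq:cap}, we get $\SUM(uM)=\SUM(u(M_{|K}))$ for every $u\colon\cF^d\to\cF$. Both sums in \eqref{eq:head} have this form. Replacing $M$ by $M_{|K}$ preserves the set of scores and thus $\mu$, hence also $Z$, and hence also $H(\by,M)$.
\end{proof}

\subsection{Logic}

The formulae of $\GPTL$ are given by
\[
\varphi::=\bot\mid\sigma\mid\neg\varphi\mid\varphi\land\varphi\mid\dia{G}_{\ge k}\varphi\mid\dia{P}\varphi\qquad(\sigma\in\Sigma,\ k\in\N).
\]
At a vertex $i$, the atom $\sigma$ says that $i$ has label $\sigma$. The formula $\dia{G}_{\ge k}\varphi$ says that at least $k$ vertices of $G(i)$ satisfy $\varphi$, and $\dia{P}\varphi$ says that some vertex of $P(i)$ does. The \textbf{output} of a tuple of formulae is the string of their truth values.

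We abbreviate $\top:=\neg\bot$ and $\BOS:=\bigwedge_{\sigma\in\Sigma}\neg\sigma$. As in \cite{source}, we count in $P(i)$ by setting $\dia{P}_{\ge0}\varphi:=\top$ and $\dia{P}_{\ge j+1}\varphi:=\dia{P}(\varphi\land\dia{P}_{\ge j}\varphi)$. For $D\in\{G,P\}$, put
\[
\dia{D}_{j|k}\varphi:=\dia{D}_{\ge j}\varphi\land\neg\dia{D}_{\ge j+1}\varphi\quad(j<k),\qquad
\dia{D}_{k|k}\varphi:=\dia{D}_{\ge k}\varphi.
\]
Thus $\dia{D}_{j|k}\varphi$ says that the number of vertices of $D(i)$ satisfying $\varphi$, capped at $k$, is $j$.

\subsection{Automata}

A \textbf{$\CPG$-automaton} has a set $Q$ of states, which are bit strings of a common length, and maps
\[
\pi\colon\Sigma\cup\{\BOS\}\to Q,\qquad\delta\colon Q\times\cM_k(Q)\times\cM_k(Q)\to Q.
\]
It also has an output round $n$ and an output length $b$. A vertex labeled $\sigma$ starts in state $\pi(\sigma)$. In each round, every vertex $i$ moves from its state $r$ to $\delta(r,M_{|k},N_{|k})$, where $M$ and $N$ are the multisets of current states on $G(i)$ and $P(i)$. The \textbf{output} at $i$ consists of the first $b$ bits of its state after $n$ rounds.

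\section{Characterizing encoder--decoder transformers via \texorpdfstring{$\GPTL$}{GPTL-}}\label{sec:char}

Two objects are \textbf{equivalent} if their outputs agree at every suffix vertex of every two-sorted word. Classes are \textbf{equally expressive} if every member of each has an equivalent member in the others. Following \cite{source}, we read the output of a transformer in two ways. When translating from a transformer, we read it \textbf{bit-wise}, by concatenating the bit strings of the floats. When translating into one, we read it \textbf{feature-wise}: each float must have value $0$ or $1$ and stands for that bit.

We now set up the test from the introduction. Let $\cF=\cF(p,p)$ with $p\ge6$ even, and put $L:=2^{\,p/2+2^{p-2}-1}$, so that $L^2f=1$. From $3p/2\le2^{p-2}$ we get $2L\le2^{2^p-2}f$, and therefore
\begin{equation}\label{eq:exact}
n\,2^j\text{ is a float for all integers $n,j$ with } |n|\le2^p\text{ and } f\le2^j\le2L.
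\end{equation}
Let $S(\ell,x)$ be the $\SUM$ of $\ell$ copies of $x$. Put $v_0:=1$, and $v_m:=mf$ for $1\le m<2^{p-1}$. Define $h_m(0):=0$ and, for $\ell\ge1$,
\[
w_\ell:=\fl\bigl(1/S(\ell,1)\bigr),\qquad h_m(\ell):=S\bigl(\ell,\fl(w_\ell v_m)\bigr).
\]
This is the result of uniform attention to $\ell$ vertices with value $v_m$. We call $\fl(w_\ell v_m)$ the \textbf{share}.

\begin{proposition}\label{prop:test}
Let $0\le m<2^{p-1}$. All values of $h_m$ are finite and non-negative. Moreover,
\[
h_m(m)=mf,\qquad\text{and}\qquad h_m(\ell)\ne mf\quad\text{for all }\ell>m.
\]
\end{proposition}
\begin{proof}
The float after $2^{p+1}$ is $2^{p+1}+4$, so a sum of floats from $[0,1]$ never gets past $2^{p+1}$. Hence $2^{-p-1}\le w_\ell\le1$, the share lies in $[0,1]$, and $0\le h_m(\ell)\le2^{p+1}$. For $m=0$ and $\ell>0$ the share is $w_\ell>0$, so $h_0(\ell)>0=h_0(0)$.

Let $m\ge1$. The share is either $0$ or at least $f$. For $\ell>m$, it follows by \eqref{eq:round} that $h_m(\ell)$ is either $0$ or at least $(m+1)f$.

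For $\ell=m$ we have $S(m,1)=m$. The multiples of $2^{-p}$ in $[0,1]$ are floats, so $|w_m-1/m|\le2^{-p}$ and $|w_m\cdot mf-f|\le m2^{-p}f<f/2$. Thus the share is $f$, and $h_m(m)=S(m,f)=mf$.
\end{proof}

\maintheorem
\begin{proof}
(Outline; Appendix~\ref{app:main} has the complete proof.)
(Logic $\Rightarrow$ transformers.) By Proposition~\ref{prop:test}, both modalities are Boolean combinations of tests $h_m(\ell)=mf$. A head computes $h_m(\ell)$, and the MLP of the same layer checks the equality.
(Transformers $\Rightarrow$ automata.) By Proposition~\ref{prop:sat}, each sub-layer is a transition.
(Automata $\Rightarrow$ logic.) The transition table defines the states of each round from those of the previous round.
\end{proof}

\section{Eliminating autoregression}\label{sec:gen}

Let $\Gamma:=\Sigma\cup\{\EOS\}$. A transformer, tuple or automaton generates tokens with the help of a map $g$ from its outputs to $\Gamma$. On input $w$, it starts from the word $w\,\BOS$ and keeps appending the $g$-image of the output at the last vertex, until this image is $\EOS$.

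A sentence of \textbf{counting propositional logic} is a formula without $\dia{P}$ whose atoms all lie under a modality. A pair $(\Psi_1,\Psi_2)$ of matrices of sentences generates tokens without feedback. We evaluate the entries on $w$ and apply $g$ to the columns, which gives strings $u_1$ and $u_2$. The generated sequence is $u_1vvv\cdots$ up to its first $\EOS$, where $v$ is the longest prefix of $u_2$ without a repeated token.

In all cases, we continue a finished sequence by $\EOS$ forever. A \textbf{behaviour} is a map $B$ from inputs to infinite sequences over $\Gamma$ in which only $\EOS$ follows $\EOS$. Call it \textbf{tame} if every $B(w)$ ends in a cycle of distinct tokens and, for some $k$, depends only on the multiset of tokens of $w$ capped at $k$.

\gentheorem
\begin{proof}
We show that each class has exactly the tame behaviours. The argument condenses \cite[Appendices~D and~E]{source}.

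To prove tameness, it suffices by Theorem~\ref{thm:main} to treat tuples and matrices, since a final softmax can be absorbed into $g$. Let $k$ bound the thresholds that occur, and let $M$ be the capped multiset of the input. By induction and \eqref{eq:cap}, the truth of a subformula at a prefix vertex depends only on its label and $M$, and that of a subformula $\dia{G}_{\ge j}\psi$ only on $M$. So $M$ determines $B(w)$, which settles the case of matrices. For a tuple, each subformula $\dia{P}\psi$ changes its value at most once along the suffix. After the last change, each token determines the next, so $B(w)$ ends in a cycle of distinct tokens.

Conversely, let $B$ be tame, with sequences $B_M$ for $M\in\cM_k(\Sigma)$. Choose $N\ge1$ so that each of them is in its cycle from the $N$th token on. Let $\chi_M:=\bigwedge_{\sigma}\dia{G}_{M(\sigma)|k}\,\sigma$. For $\tau\in\Gamma$, let $\theta_\tau$ be the disjunction of all formulae
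\begin{itemize}
\item $\chi_M\land\dia{P}_{t|N}\top$, where $t<N$ and token $t+1$ of $B_M$ is $\tau$, and
\item $\chi_M\land\dia{P}_{\ge N}\top\land\sigma$, where $\tau$ follows $\sigma\in\Sigma$ in the cycle of $B_M$.
\end{itemize}
At each step of generation exactly one $\theta_\tau$ holds, and it names the correct token. Theorem~\ref{thm:main} turns this tuple into an automaton and a transformer. If we multiply $W^{\mathrm{out}}$ by $\Omega$, a final softmax returns the original $0/1$-vector. For matrices, let column $t$ have in row $\tau$ the disjunction of those $\chi_M$ for which token $t$ of $B_M$ is $\tau$. The first $N$ columns form $\Psi_1$, and the next $|\Gamma|$ form $\Psi_2$.
\end{proof}

\section{Conclusion}

We have reduced the characterization of \cite{source} to two facts about floats. Repeated addition comes to a halt, so attention counts only up to a bound. The least positive float cannot be divided, so a large enough format lets attention count up to any given bound.

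\paragraph{Limitations.}
A modality with threshold $k$ costs $O(k)$ layers, and we have not tried to keep the transformer small. Like the original theorem, ours lets the format depend on the formula, sums in increasing order and has no positional encodings. We have not revisited the results of \cite{source} on similarity relations and language recognition.

\appendix

\section{Proofs for Theorem~\ref{thm:main}}\label{app:main}

We prove three translations.

\begin{theorem}[Logic $\Rightarrow$ transformers]\label{thm:lt}
Every tuple of $\GPTL$-formulae is equivalent to a transformer read feature-wise.
\end{theorem}

\begin{theorem}[Transformers $\Rightarrow$ automata]\label{thm:ta}
For every transformer $T$ and every map $o\colon\cF^{d_{\mathrm{out}}}\to\{0,1\}^b$, some $\CPG$-automaton outputs the $o$-image of the output of $T$ at every suffix vertex.
\end{theorem}

\begin{theorem}[Automata $\Rightarrow$ logic]\label{thm:al}
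Every $\CPG$-automaton is equivalent to a tuple of $\GPTL$-formulae.
\end{theorem}

Composing them gives all six directions of Theorem~\ref{thm:main}. When we start from a transformer, we take $o$ to be the bit-wise reading. When we pass from logic through a transformer to an automaton, we take the feature-wise reading, extended arbitrarily to vectors that are not $0/1$-valued.

\subsection{Proof of Theorem~\ref{thm:lt}}

\begin{proof}
Use the format $\cF(p,p)$ of Section~\ref{sec:char}, with $2^{p-1}$ at least every threshold in the tuple. For $D\in\{G,P\}$ and $m<2^{p-1}$, introduce a \textbf{test} $T^D_m\psi$. It holds at $i$ iff $h_m(\ell)=mf$, where $\ell$ is the number of vertices of $D(i)$ satisfying $\psi$. Proposition~\ref{prop:test} gives
\[
\dia{G}_{\ge k}\psi\ \equiv\ \bigwedge_{0\le m<k}\neg T^G_m\psi,\qquad\qquad\dia{P}\psi\ \equiv\ \neg T^P_0\psi.
\]
Indeed, if $\ell<k$ then the test with $m=\ell$ succeeds, and if $\ell\ge k$ then all tests with $m<k$ fail. Rewrite the tuple in this way, and list its subformulae as $\psi_1,\dots,\psi_r$, each after its own subformulae.

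The transformer has coordinates $x_0,x_1,\dots,x_r$ and $z_1,\dots,z_r$. The embedding puts $1$ in $x_0$, and in $x_t$ if $\psi_t$ is the atom naming the label. It puts $0$ elsewhere. The encoder and the decoder each have $r$ layers, with one head per attention sub-layer, $d_k=d_v=1$, and three hidden units per MLP. All parameters not mentioned below are $0$. On finite inputs, a sub-layer with zero parameters changes nothing.

Layer $t$ will change only $z_t$ and $x_t$, keep all coordinates finite, and leave the truth value of $\psi_t$ in $x_t$. We verify this by induction on $t$, first for the encoder and then for the decoder. Later layers leave $x_t$ alone, so cross-attention finds all truth values on the prefix in the final encoder vectors. Atoms and $\bot$ need no work. In the other cases $z_t$ and $x_t$ are still $0$ before layer $t$, so adding a result to them stores it exactly.

\paragraph{Simulating Boolean operators.}
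For $\psi_t=\neg\psi_s$, the MLP adds $\ReLU(1-x_s)$ to $x_t$. For $\psi_t=\psi_s\land\psi_{s'}$, it adds $\ReLU(x_s+x_{s'}-1)$.

\paragraph{Simulating tests.}
Let $\psi_t=T^D_m\psi_s$. Take the head with query $x_0$, key $\Omega x_s$ and value $v_mx_s$, and let $W^O$ send its output to $z_t$. Suppose that $\ell$ of the attended vertices satisfy $\psi_s$. If $\ell\ge1$, these have score $\Omega$ and the others have score $0$. Their exponentials in \eqref{eq:head} are $1$ and $0$ respectively, so $Z=S(\ell,1)$ and the output is $h_m(\ell)$. If $\ell=0$, every attended vertex has finite weight and value $0$, so the output is $0=h_m(0)$.

For $D=G$, put this head in the self-attention of the encoder and in the cross-attention of the decoder. For $D=P$, put it only in the masked self-attention of the decoder; on the prefix, $P(i)$ is empty and $z_t=0=h_m(0)$ already. In both cases the MLP receives $z_t=h_m(\ell)$, with $\ell$ counted in $D(i)$. By Proposition~\ref{prop:test}, $z_t=nf$ for some $n\in\N$.

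It remains to decide whether $n=m$. The MLP adds to $x_t$ the number
\[
L\,u_{m-1}-2L\,u_m+L\,u_{m+1},\qquad\text{where } u_a:=\ReLU(a/L-Lz_t).
\]
Its parameters are floats by \eqref{eq:exact}, and the exact value of $Lz_t$ is $n/L$. If $n>m$, all three units vanish by \eqref{eq:round}. If $n\le m$, every intermediate value has the form $j$ or $j/L$ for an integer $j$ with $|j|\le2m+1<2^p$. By \eqref{eq:exact} no rounding occurs, and the result is
\[
\max\{m-1-n,0\}-2(m-n)+(m+1-n).
\]
This is $1$ for $n=m$ and $0$ for $n<m$, which completes the induction.

Finally, $W^{\mathrm{out}}$ selects the coordinates $x_t$ of the formulae in the tuple.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ta}}

\begin{proof}
Number the sub-layers of $T$ as $1,\dots,n$ in order of execution, encoder first. The automaton has multiset bound $K=|\cF|$, output round $n$ and output length $b$. A state begins with the bits $o(\bx W^{\mathrm{out}})$ and goes on to encode a vector $\bx\in\cF^d$, a flag for the label $\BOS$, and a clock $t\le n$. Initially $\bx$ is the embedding of the label and $t=0$.

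A transition with $t<n$ advances the clock. It applies sub-layer $t+1$ to $\bx$ if that sub-layer acts on the part of the word containing the vertex, and otherwise keeps $\bx$. States with $t=n$ are fixed.

This update is a function of the three arguments of $\delta$. The vertex is in the suffix iff its flag is set or the second multiset is non-empty. An MLP needs only $\bx$. By Proposition~\ref{prop:sat}, an attention sub-layer needs only $\bx$ and the capped multiset of vectors on $G(i)$ or $P(i)$, and by \eqref{eq:cap} the capped multiset of states determines that multiset. By induction, after round $t$ every vertex stores the vector it has in $T$ after $t$ sub-layers. For $t=n$ this gives the required output.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:al}}

\begin{proof}
For each state $q$ and round $t$, define
\[
\varphi^0_q:=\bigvee_{\pi(\sigma)=q}\sigma,\qquad
\varphi^{t+1}_q:=\bigvee_{\delta(r,M,N)=q}\Bigl(\varphi^t_r\land\bigwedge_{s\in Q}\bigl(\dia{G}_{M(s)|k}\,\varphi^t_s\land\dia{P}_{N(s)|k}\,\varphi^t_s\bigr)\Bigr).
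\]
Here $\sigma$ ranges over $\Sigma\cup\{\BOS\}$ and $(r,M,N)$ over the finite domain of $\delta$. By induction on $t$, the formula $\varphi^t_q$ holds at exactly those vertices, in the prefix or the suffix, that are in state $q$ after $t$ rounds. Indeed, the disjunct for $(r,M,N)$ says that these are the arguments that $\delta$ receives in round $t+1$. The $j$th output bit is therefore defined by the disjunction of $\varphi^n_q$ over the states $q$ whose $j$th bit is $1$.
\end{proof}

\end{document}
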